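# THE MINIMAX INITIAL SAMPLE SIZE FOR TWO-STAGE SIMULTANEOUS CONFIDENCE INTERVALS AND BANDS

Claude

*Autonomous unpublished manuscript*

If the covariance of a Gaussian vector or process is known, then a confidence ball of prescribed radius for its mean can be obtained from a fixed number $\eta$ of observations. For a completely unknown covariance, a two-stage procedure is given that has guaranteed coverage in every norm and dimension. The excess expected sample size is then studied when only the prior mean $\eta_0$ of $\eta$ is specified. For simultaneous intervals on $p$ means, the minimax excess over all two-stage procedures is shown to have order $\min\{\sqrt{\eta_0\log 2p},\,\eta_0^{2/3}\}$. If $p\to\infty$ and $(\log p)^3=o(\eta_0)$, then the minimax initial sample size is asymptotic to $\sqrt{\frac4{27}\eta_0\log p}$, whatever the confidence level, and the minimax excess is twice as large. For Euclidean balls the order is $\sqrt{\eta_0}$, uniformly in the dimension. For confidence bands it is $\eta_0^{2/3}$, and no norm is worse.

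Key words and Phrases: Fixed-size confidence region; Gaussian measure of polyhedra; restricted minimax; Stein's procedure.

AMS Classification: 62L12, 62C20, 60G15

## 1. Introduction

Let $X_1,X_2,\dots$ be independent Gaussian vectors with common unknown mean $\mu$ and covariance $\Sigma$. An estimate $\hat\mu$ is wanted for which
$$P_{\mu,\Sigma}[\|\hat\mu-\mu\|\le h]\ge 1-\alpha\quad\text{for all }\mu,\Sigma, \tag{1}$$
where $h>0$, $0<\alpha<1$ and the norm are given. With the maximum norm on $\mathbb R^p$, this asks for $p$ simultaneous intervals of width $2h$. With the supremum norm on $C[0,1]$, it asks for a band. Write $F(t)=P[\|X_1-\mu\|\le t]$, and let $q$ be the $1-\alpha$ quantile of $F$. The mean of a fixed number $n$ of observations has the required accuracy exactly when $n$ is at least
$$\eta=q^2/h^2 .$$
Since $\eta$ depends on $\Sigma$, an initial sample of size $m$ is used to decide how many more observations to take.

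For $p=1$ this is the problem of Stein [12]. Lee and Woodroofe [10], extending [18], determined $m$ for an experimenter who supplies only the prior mean $\eta_0$ of $\eta$. Their asymptotically minimax choice is $\sqrt{\frac12(1+c^2)\eta_0}$, where $c=\Phi^{-1}(1-\frac12\alpha)$, and the worst excess of the expected sample size over $\eta_0$ is about twice that number.

The subject here is the same question for many correlated means. There are then $p(p+1)/2$ nuisance parameters, and $p$ may be far larger than any affordable $m$. Nevertheless, the dimension turns out to cost little. For simultaneous intervals, the minimax excess has order
$$\min\{\sqrt{\eta_0\log 2p},\ \eta_0^{2/3}\},$$
uniformly in $p$ and $\eta_0\ge1$. When $p\to\infty$ and $(\log p)^3=o(\eta_0)$, the minimax choice is
$$m\sim\sqrt{\tfrac4{27}\,\eta_0\log p}. \tag{2}$$
Thus $\frac12(1+c^2)$ is replaced by $\frac4{27}\log p$, which does not involve $\alpha$. For bands, the square root law fails.

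The simplest form of the procedure needs only an order statistic. For example, if $\alpha=.05$ and $m=200$, then it uses the tenth largest of the norms of 199 orthonormal contrasts. A numerical evaluation of the bound (7) below gives an expected sample size of at most $200+1.08\eta$, for every norm, dimension and covariance. By comparison, Stein's procedure with a Bonferroni correction uses more than $4\eta$ observations on average for 1000 perfectly correlated coordinates.

Multivariate two-stage procedures go back to Healy [9], whose rule is based on the largest sample eigenvalue and requires $m>p$. See [1] for an extension and [15] for an alternative proposal for Euclidean balls. Rules based on the largest eigenvalue or on Bonferroni's inequality estimate an upper bound for $\eta$, so their worst excess is at least a constant multiple of $\eta_0$. Aoshima and Yata [2] treat high dimensions in the Euclidean norm, with asymptotic coverage under conditions on $\Sigma$. Arlot, Blanchard and Roquain [3] obtain guaranteed coverage for arbitrary $\Sigma$ from a fixed sample, but with a random radius. A pilot of two-thirds power occurs in a different problem, treatment allocation, in [19]. There does not seem to be an earlier determination of the minimax excess for simultaneous intervals or bands, even in order of magnitude.

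The procedure and the theorem are stated in Section 2. Section 3 contains the lemmas. The principal one, Lemma 3.7, is a sharp inequality for the Gaussian measure of the dilates of a polyhedron, and it accounts for the constant in (2). The theorem is proved in Section 4.

## 2. The Main Result

The observations take values in a separable Banach space $\mathbb B\ne\{0\}$, and $\Sigma$ may be singular. Write $\ell_2^p$ and $\ell_\infty^p$ for $\mathbb R^p$ with the Euclidean and maximum norms.

A two-stage procedure is a triple $\delta=(m,N,\hat\mu)$. Here $m\ge1$ is an integer, the total sample size $N\ge m$ is determined by $X_1,\dots,X_m$, and $\hat\mu$ is determined by $X_1,\dots,X_N$. Both $N$ and $\hat\mu$ may be randomized, and no invariance is assumed. Call $\delta$ *valid* if (1) holds. Let $\Xi_0$ be the class of priors $\xi$ for $(\mu,\Sigma)$ with $\int\eta\,d\xi=\eta_0$. The maximum regret of $\delta$ and the minimax regret are
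$$\bar r(\delta)=\sup_{\xi\in\Xi_0}\int E_{\mu,\Sigma}(N-\eta)\,d\xi,\qquad V(\mathbb B)=\inf_{\delta\text{ valid}}\bar r(\delta).$$

To define the procedures that attain $V$, form the Helmert contrasts
$$Y_i=\frac{X_1+\dots+X_i-iX_{i+1}}{\sqrt{i(i+1)}},\qquad 1\le i<m .$$
These are independent and distributed as $X_1-\mu$. Choose a block length $b$, let $J=\lfloor (m-1)/b\rfloor$, and suppose that $(J+1)\alpha\ge1$. With $\omega$ the uniform distribution on the unit sphere of $\mathbb R^b$, put
$$F_j(t)=\omega\Big\{x:\Big\|\sum_{i=1}^b x_iY_{(j-1)b+i}\Big\|\le t\Big\},\qquad 1\le j\le J,$$
and
$$R=\inf\Big\{t:\sum_{j=1}^JF_j(t)\ge(J+1)(1-\alpha)\Big\},\qquad N=\max\{m,\lceil R^2/h^2\rceil\}. \tag{3}$$
Let $\delta_{m,b}=(m,N,\bar X_N)$. When $b=1$, $R$ is the order statistic of rank $\lceil m(1-\alpha)\rceil$ among $\|Y_1\|,\dots,\|Y_{m-1}\|$.

Throughout, $L=\log(2p)$. The letter $C$ denotes positive constants depending only on $\alpha$, and $C_\epsilon$ may also depend on $\epsilon$. The relation $x\asymp y$ means $y/C\le x\le Cy$.

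**Theorem 2.1.** *Each $\delta_{m,b}$ is valid. Moreover, the following hold for $\eta_0\ge1$ and $p\ge1$.*

*i) For every $\mathbb B$, $\ \sqrt{\eta_0}/C\le V(\mathbb B)\le C\eta_0^{2/3}$.*

*ii) $V(\ell_2^p)\asymp\sqrt{\eta_0}$.*

*iii) $V(\ell_\infty^p)\asymp\min\{\sqrt{\eta_0L},\,\eta_0^{2/3}\}$.*

*iv) If $p\to\infty$ and $L^3/\eta_0\to0$, then*
$$V(\ell_\infty^p)=(2+o(1))\,m_*,\qquad\text{where } m_*=\sqrt{\tfrac4{27}\eta_0L}.$$
*Any valid procedures with $\bar r(\delta)=(2+o(1))m_*$ have $m/m_*\to1$.*

*The upper bounds in i)–iii) are attained by $\delta_{m,1}$, with $m$ of the order of the bound. The one in iv) is attained by $\delta_{m,b}$ with $m=\lceil m_*\rceil$ and $b=\lceil\sqrt L\,\rceil$.*

The least favorable covariances in iv) have one large variance and $p-1$ small ones. If the large one accounts for a fraction $w$ of the density $F'(q)$, then the leading term of the relative excess is $w^2(1-w)L/m$. This is largest at $w=\frac23$. Since the expansion is in $\log p$, (2) need not be numerically accurate for moderate $p$. When $L^3/\eta_0$ does not tend to zero, only the order of $V$ is determined here.

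**Corollary 2.1.** *For confidence bands, $V(C[0,1])\asymp\eta_0^{2/3}$.*

**Proof.** Suppose that $\ell_\infty^p$ embeds linearly and isometrically in $\mathbb B$. Extending the $p$ coordinate functionals by the Hahn–Banach Theorem gives a left inverse of norm one. A valid procedure for $\mathbb B$ then yields one for $\ell_\infty^p$: embed the data and map the estimate back. Neither $N$ nor $\eta$ changes, so
$$V(\mathbb B)\ge V(\ell_\infty^p). \tag{4}$$
Functions of norm one with disjoint supports embed every $\ell_\infty^p$ in $C[0,1]$. Now use i), and iii) with $L\ge\eta_0^{1/3}$. ◇

## 3. Preliminary Lemmas

If $\Sigma=0$, then (3) gives $N=m$ and the estimate is exact. So suppose that $\Sigma\ne0$. Three standard facts are used. See [4] for the first two and [5] for the third.

(a) $F$ is positive and log-concave on $(0,\infty)$. Since $F(0)=0$ and $F<1$, it follows that $F$ is continuous and strictly increasing. Let $Q=F^{-1}$.

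(b) (Isoperimetry.) Let $\sigma^2$ be the supremum of the variances of $f(Y_1)$ over linear functionals $f$ of norm one. Then $\Phi^{-1}(F(t'))-\Phi^{-1}(F(t))\ge(t'-t)/\sigma$ for $t'>t>0$.

(c) A standard normal vector, conditioned to lie in a convex set of positive measure, has covariance matrix at most the identity.

Write $u_0=1-\alpha$, $\epsilon_0=\frac12\min\{\alpha,u_0\}$, $I=[u_0-\epsilon_0,u_0+\epsilon_0]$, $\nu=bJ$, and
$$T(u)=Q(u)^2/q^2,\qquad U=F(R),\qquad \Delta=U-u_0 .$$
Since $N\le m+R^2/h^2$,
$$E(N-\eta)\le m+\eta\,[ET(U)-1]. \tag{5}$$

**Lemma 3.1.** *$0\le E\Delta\le1/(J+1)$, and $\delta_{m,b}$ is valid.*

**Proof.** The $F_j$ are independent, identically distributed random distribution functions with mean $F$. Adjoin another independent copy $F_{J+1}$. Let $R'$ and $R''$ be the first points at which $F_1+\dots+F_{J+1}$ reaches $(J+1)u_0$ and $(J+1)u_0+1$. Then $R'\le R\le R''$, and $R'$ and $R''$ are symmetric in $F_1,\dots,F_{J+1}$. By this symmetry and the continuity of $F$,
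$$u_0\le EF_{J+1}(R')\le EF(R)=EF_{J+1}(R-)\le EF_{J+1}(R''-)\le u_0+\frac1{J+1}.$$
For every $n\ge m$, $\bar X_n$ is independent of $(Y_1,\dots,Y_{m-1})$. So the coverage probability is $EF(h\sqrt N)\ge EF(R)\ge u_0$. ◇

**Lemma 3.2.** *The functions $\log Q$ and $T$ are Lipschitz on $I$ with constant $C$, and $E\|Y_1\|^4\le Cq^4$.*

**Proof.** Since $F(t)\le2\Phi(t/\sigma)-1$, one has $Q(u)/\sigma\ge\Phi^{-1}(\frac{1+u}2)$. So (b) gives
$$\frac{Q(u')}{Q(u)}\le1+\frac{\Phi^{-1}(u')-\Phi^{-1}(u)}{\Phi^{-1}(\frac{1+u}{2})},\qquad 0<u<u'<1, \tag{6}$$
and the Lipschitz bounds follow. Taking $u=u_0$ in (6) shows that
$$T(u)\le\Big\{1+\frac{[\Phi^{-1}(u)-\Phi^{-1}(u_0)]_+}{c}\Big\}^2,\qquad 0<u<1. \tag{7}$$
Finally, $E\|Y_1\|^4=q^4\int_0^1T(u)^2du$. ◇

When $b=1$, $U$ has a beta distribution, so (5) and (7) give the explicit bound quoted in Section 1.

Next, let $\gamma$ and $\varphi$ denote the standard normal measure and density in any dimension, and let $|\cdot|$ denote the Euclidean or Frobenius norm. For a Borel set $K\subset\mathbb R^d$, let $A'_K$ and $A''_K$ be the first two derivatives of $\gamma(e^sK)$ at $s=0$, and let $H_K=\int_K(\mathrm{Id}-zz^\top)\,d\gamma$. Differentiation under the integral sign gives
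$$A_K'=\int_K(d-|z|^2)\,d\gamma=\operatorname{tr}H_K,\qquad A_K''=\int_K[(d-|z|^2)^2-2|z|^2]\,d\gamma. \tag{8}$$

When $\mathbb B$ is $\mathbb R^p$ with some norm, let $K_u=\{z:\|\Sigma^{1/2}z\|\le Q(u)\}$. Then $\gamma(e^sK_u)=F(e^sQ(u))$. By Lemma 3.2 and implicit differentiation, for $u\in I$ and $K=K_u$,
$$A_K'\ge\frac1C,\qquad \frac12T''(u)=T(u)\Big[\frac{2}{(A_K')^2}-\frac{A_K''}{(A_K')^3}\Big]. \tag{9}$$
Put $W(u)=\frac12|H_{K_u}|^2$. This is the squared norm of the projection of $\mathbf 1_{K_u}$ on the Hermite polynomials of degree two. So $W\le\frac14$, and
$$|W(u)-W(u_0)|\le|u-u_0|^{1/2}. \tag{10}$$

**Lemma 3.3.** *Suppose that $b\le J$, and that either $b=1$ or $\mathbb B$ is finite dimensional.*

*i) $E\Delta^2\le C/\nu$, and $E[(1+T(U))\mathbf 1_{\{|\Delta|>\epsilon\}}]\le C_\epsilon/J$ for each $\epsilon>0$.*

*ii) In finite dimensions, $\nu E\Delta^2\le W(u_0)+3/b+o(1)$ as $b/J\to0$, uniformly in the dimension, the norm and $\Sigma$.*

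**Proof.** Let $Z_1,\dots,Z_b$ be independent standard normal vectors, and let $G_K=\omega\{x:\sum x_iZ_i\in K\}$. Let $W_k$ be the squared norm of the component of degree $k$ in the Hermite expansion of $\mathbf 1_K$. By Mehler's formula,
$$\operatorname{Var}G_K=\sum_{k\ge1}W_k\iint\langle x,x'\rangle^k\,d\omega\,d\omega .$$
The integrals vanish for odd $k$ and decrease along even $k$. They equal $1/b$ for $k=2$ and $3/[b(b+2)]$ for $k=4$. Therefore
$$b\operatorname{Var}G_K\le\min\{\gamma(K),\,W_2+3/b\}. \tag{11}$$
In particular, $\operatorname{Var}F_1(t)\le1/b$. For $b=1$ this bound is trivial in any $\mathbb B$.

Let $\bar F=J^{-1}\sum_{j\le J}F_j$ and $\beta=u_0(1+1/J)$. Then
$$\{U\le u\}=\{\bar F(Q(u))\ge\beta\},\qquad 0<u<1. \tag{12}$$
So Bernstein's Inequality gives
$$P[|U-\beta|>x]\le2\exp\{-\nu x^2/(2+bx)\}.$$
Since $b\le J$, it follows that $P[\sqrt\nu|\Delta|>1+y]\le2e^{-y^2/(2+y)}$. Thus the variables $\nu\Delta^2$ are uniformly integrable, with bounded means. It also follows that $P[|\Delta|>\epsilon]\le C_\epsilon e^{-J/C_\epsilon}$. Moreover, $R^2\le\sum_{i\le\nu}\|Y_i\|^2$, so $E[T(U)^2]\le C\nu^2\le CJ^4$ by Lemma 3.2. Schwarz's Inequality completes the proof of i).

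For ii), consider any sequence of problems with $b/J\to0$, and pass to a subsequence along which $b\operatorname{Var}F_1(q)$ has a limit $\tau^2$. Fix $y$, and let $u=u_0+y/\sqrt\nu$. Applying (11) to the set between $K_u$ and $K_{u_0}$ shows that $b\operatorname{Var}F_1(Q(u))\to\tau^2$ as well. Now $\sqrt\nu[\bar F(Q(u))-u]$ is a sum of independent centered terms bounded by $\sqrt{b/J}$, so it converges in distribution to $N(0,\tau^2)$. Since $\sqrt\nu(\beta-u_0)\to0$, (12) shows that $\sqrt\nu\Delta$ has the same limit. Uniform integrability gives $\nu E\Delta^2\to\tau^2$, and ii) follows from (11). ◇

The remaining lemmas are used to bound $T''$.

**Lemma 3.4.** *If $\mathbb B=\ell_2^p$, then $|T''|\le C$ on $I$.*

**Proof.** Rescale so that the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Sigma$ satisfy $\sum\lambda_i^2=1$, and append zeros if $p<5$. Let $f$ be the density of $\|Y_1\|^2=\sum\lambda_iZ_i^2$, where the $Z_i$ are now standard normal scalars. For $u\in I$ and $x=Q(u)^2$,
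$$T''(u)=-\frac{f'(x)}{q^2f(x)^3}.$$
By Lemma 3.2, $Cq^2\ge\sum\lambda_i\ge1$. Since $\|Y_1\|^2$ has variance 2, its quantile $x'$ of order $1-\alpha/4$ is within $C$ of $x$. Its distribution function is log-concave by (a), so
$$f(x)\ge \frac{u}{x'-x}\log\frac{1-\alpha/4}{u}\ge\frac1C .$$

It remains to bound $f'(x)$. Let $\tau=\sum_{i\ge5}\lambda_i^2$ and $y=x-\sum_{i\ge5}\lambda_i$. Choose $y_0>0$ and then $0<\tau_0\le\frac12$, depending only on $\alpha$, so that $P[Z_1^2\le6y_0]+2\tau_0/y_0^2<u_0/2$.

Suppose first that $\tau\ge\tau_0$. The fifth elementary symmetric function of the $\lambda_i^2$ is at least $\tau^5/5!$. So the characteristic function has modulus
$$\prod_i(1+4\lambda_i^2r^2)^{-1/4}\le(1+\tau_0^5r^{10}/5!)^{-1/4},$$
and Fourier inversion gives $|f'|\le C$.

If $\tau<\tau_0$, then $\lambda_1\ge\frac13$, and Chebyshev's Inequality shows that $y\ge y_0$. The Laplace transform of $f$ is analytic off the negative axis and tends to zero at infinity in the sector $|\arg z|\le2\pi/3$. The inversion contour may therefore be moved to the two rays bounding that sector, and
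$$f'(x)=\frac1{2\pi i}\int ze^{zx}\prod_j(1+2\lambda_jz)^{-1/2}dz .$$
On these rays, with $w=2\lambda|z|$, one has $|1+2\lambda z|^2=1-w+w^2\ge\max\{\frac34,e^{-w}\}$. Use the first bound for $j\le4$ and the second for $j\ge5$. The integrand is then at most $\frac43|z|e^{-y_0|z|/2}$ in modulus, and again $|f'(x)|\le C$. ◇

For the maximum norm, $K_u$ is an intersection of $2p$ half-spaces or fewer. Its sections need not contain the origin, so the next lemma is stated for general polyhedra.

**Lemma 3.5.** *Let $P\subset\mathbb R^d$ be an intersection of at most $2p$ closed half-spaces, with nonempty interior. Let $v$ be its point nearest the origin, $\zeta=\int_Pz\,d\gamma$, and $a=A_P'+\langle v,\zeta\rangle$. Then, for $0<\epsilon\le1$,*
$$0\le\langle v,\zeta\rangle\le|\zeta|^{1/2}\le1,\qquad0\le a\le CL,\qquad -A_P''\le(2+4\epsilon)La+C_\epsilon .$$

**Proof.** For $z\in P$, $\langle z,v\rangle\ge|v|^2$, and hence $|z-v|\le|z|$. So $\langle v,\zeta\rangle$ lies between $0$ and $|v|\varphi(|v|)$. It is also at most $|v||\zeta|$. Multiplying these upper bounds gives the first assertion.

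Let $\pi$ be the measure $\langle z-v,e\rangle\varphi(z)\,dS$ on $\partial P$, where $e$ is the outer unit normal and $dS$ is surface measure. It is nonnegative, because $v\in P$. For a polynomial $\psi$, the Divergence Theorem gives
$$\int\psi\,d\pi=\int_P\big[\psi\cdot(d-|z|^2+\langle z,v\rangle)+\langle\nabla\psi,z-v\rangle\big]d\gamma .$$
Taking $\psi=1$ shows that $\pi$ has total mass $a$. Taking $\psi=d-|z|^2-\langle z,v\rangle$ and using (8) gives
$$-A_P''=\int(|z|^2+\langle z,v\rangle-d)\,d\pi+\int_P\big[\langle z,v\rangle+|v|^2-\langle z,v\rangle^2\big]d\gamma .$$
The last integrand is at most $2\langle z,v\rangle-\langle z,v\rangle^2\le1$.

Let facet $i$ have normal $e_i$ and $\pi$-mass $a_i$. Let $s_i$ and $z_i$ be its mass and barycenter under $\varphi\,dS$. On the facet, $\pi$ is a constant multiple of $\varphi\,dS$. So (c), applied in the hyperplane of each facet, gives
$$-A_P''\le1+\sum_ia_i(|z_i|^2+|z_i||v|). \tag{13}$$
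By Jensen's Inequality,
$$s_ie^{|z_i|^2}\le\int_{\text{facet }i}e^{\langle z,z_i\rangle}\varphi(z)\,dS\le e^{|z_i|^2/2}.$$
Thus $a_i=\langle z_i-v,e_i\rangle s_i\le|z_i|s_i\le|z_i|e^{-|z_i|^2/2}$. Also, $|v|\le|z_i|$.

Let $\ell=(2+\epsilon)L$. Call facet $i$ *near* if $|z_i|^2\le\ell$, and *far* otherwise. There are at most $e^L$ facets, so
$$\sum_{\rm far}a_i(1+2|z_i|^2)\le e^L\sup_{x>\sqrt\ell}x(1+2x^2)e^{-x^2/2}\le C_\epsilon. \tag{14}$$

For the near facets, consider the prisms formed by the points $z+re_i$, with $z$ in the relative interior of facet $i$ and $0<r<1$. They are disjoint, since $z$ is the point of $P$ nearest to $z+re_i$. They lie within distance one of $P$, so their total Gaussian measure is at most $2\Phi(1-|v|)$. The prism over a near facet has measure
$$s_i\int_0^1e^{-r\langle z_i,e_i\rangle-r^2/2}\,dr\ge\frac{s_i}{C\sqrt\ell}.$$
Consequently,
$$\sum_{\rm near}a_i\le C\ell\,\Phi(1-|v|). \tag{15}$$
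Relations (14) and (15), with $\epsilon=1$, give $a\le CL$.

If $|v|\le\epsilon\sqrt\ell$, then the near facets contribute at most $(1+\epsilon)\ell a\le(2+4\epsilon)La$ to (13). Otherwise, they contribute at most $C\ell^2\Phi(1-\epsilon\sqrt\ell)\le C_\epsilon$, by (15). The far facets are covered by (14). ◇

For a closed convex $K\subset\mathbb R^d$, a subspace $S$, and $y\in S$, write
$$K^y=\{z\in S^\perp:y+z\in K\},\qquad\zeta_y=\int_{K^y}z\,d\gamma(z).$$
In the next two lemmas, expectations are over a standard normal $y\in S$.

**Lemma 3.6.** *Given $k_0$ and $\kappa>0$, there is a $k_1$, independent of $d$ and $K$, with the following property. Every subspace of dimension at most $k_0$ is contained in a subspace $S$ of dimension at most $k_1$ for which $E|\zeta_y|^2\le2\kappa^2$.*

**Proof.** Let $f=\mathbf 1_K$, and let $f_S$ be its conditional expectation given the projection on $S$. The indicators of closed convex subsets of $S$ form a totally bounded set in $L^2(\gamma)$, by Blaschke's Selection Theorem applied in a large ball. So they all lie within $\kappa$ of a space of functions whose dimension is bounded in terms of $\kappa$ and $\dim S$. Let $\Pi$ be the orthogonal projection on that space, acting on the variable $y$. Then $\|f-\Pi f\|_2\le\kappa$.

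As $y$ varies, the vectors $\int z\,\Pi f(y+z)\,d\gamma(z)$ span a subspace $S'\subset S^\perp$, whose dimension obeys the same bound. By Bessel's Inequality in $z$, the component of $\zeta_y$ orthogonal to $S'$ has mean square at most $\kappa^2$. The component in $S'$ consists of the Hermite coefficients of degree one, in the $S'$ variables, of $f_{S\oplus S'}-f_S$. A second use of Bessel's Inequality gives
$$\|f_{S\oplus S'}\|_2^2-\|f_S\|_2^2=\|f_{S\oplus S'}-f_S\|_2^2\ge E|\zeta_y|^2-\kappa^2 .$$
Start from the given subspace, and replace $S$ by $S\oplus S'$ as long as $E|\zeta_y|^2>2\kappa^2$. Since $\|f_S\|_2\le1$, there are at most $\kappa^{-2}$ steps. ◇

**Lemma 3.7.** *Let $K=-K$ be an intersection of at most $2p$ closed half-spaces, with nonempty interior. Then $|H_K|\le A_K'$, and for $0<\epsilon\le1$,*
$$-A_K''\le2L(A_K'-|H_K|)+C\epsilon L(A_K'+1)+C_\epsilon. \tag{16}$$

**Proof.** Omit the subscript $K$. By (c) and symmetry, $H$ is nonnegative definite, so $|H|\le\operatorname{tr}H=A'$. At most $\epsilon^{-2}$ eigenvalues of $H$ exceed $\epsilon^2A'$, and the squares of the others sum to at most $(\epsilon A')^2$. Apply Lemma 3.6 to the span of the eigenvectors with large eigenvalues. This gives a subspace $S$ of dimension $k\le C_\epsilon$, with orthogonal projection $P_S$, for which
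$$\operatorname{tr}(HP_S)\ge|H|-\epsilon A',\qquad E|\zeta_y|^2\le\epsilon^4 .$$

Let $g_y(s)=\gamma(e^sK^y)$, and let $v_y$ and $a_y$ be the quantities of Lemma 3.5 for $P=K^y$. If $K^y$ has measure zero, or if $S^\perp=\{0\}$, then $g_y$ is constant; put $v_y=0$ and $a_y=0$ in these cases. By (8) and Fubini's Theorem, $Eg_y'(0)=A'-\operatorname{tr}(HP_S)$. Also, $E\langle v_y,\zeta_y\rangle\le E|\zeta_y|^{1/2}\le\epsilon$. Therefore
$$Ea_y\le A'-|H|+\epsilon(A'+1). \tag{17}$$

Differentiating $\gamma(e^sK)=\int_Se^{ks}\varphi(e^sy)g_y(s)\,dy$ twice gives
$$A''=E\big\{[(k-|y|^2)^2-2|y|^2]g_y(0)+2(k-|y|^2)g_y'(0)+g_y''(0)\big\}.$$
Here $g_y'(0)=a_y-\langle v_y,\zeta_y\rangle$, so $(|y|^2-k)g_y'(0)\le|y|^2a_y+k$. Since $0\le a_y\le CL$, separating the cases $|y|^2\le\epsilon L$ and $|y|^2>\epsilon L$ gives
$$|y|^2a_y\le\epsilon La_y+C|y|^4/\epsilon .$$
Together with the bound on $-g_y''(0)$ in Lemma 3.5, these relations show that
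$$-A''\le(2+6\epsilon)L\,Ea_y+C_\epsilon .$$
Relation (16) now follows from (17). ◇

## 4. Proof of the Main Result

Validity was established in Lemma 3.1.

**The Upper Bound.** By (5), it suffices to bound $ET(U)-1$ uniformly in $\Sigma$. For $b=1$ and any $\mathbb B$, Lemmas 3.2 and 3.3 give
$$ET(U)-1\le CE|\Delta|+C/J\le C/\sqrt m. \tag{18}$$
In finite dimensions, Taylor's Theorem and Lemmas 3.1–3.3 give, for $0<\epsilon\le\epsilon_0$ and $b\le J$,
$$ET(U)-1\le\frac{C_\epsilon}J+\frac12\sup_{|u-u_0|\le\epsilon}T''(u)_+\,E\Delta^2. \tag{19}$$
For $\ell_2^p$ and $b=1$, this is at most $C/m$, by Lemma 3.4.

For $\ell_\infty^p$ and $u\in I$, let $K=K_u$ and $w=|H_K|/A_K'\in[0,1]$. By (9) and (16),
$$\frac12T''(u)_+\le\frac{T(u)}{(A_K')^2}\big[2L(1-w)+C\epsilon L+C_\epsilon\big]. \tag{20}$$
In particular, $T''\le CL$ on $I$, so (19) is at most $CL/m$ when $b=1$.

The upper bounds in i)–iii) follow from (5), (18) and these two estimates. Take $m$ to be $\eta_0^{2/3}$, $\sqrt{\eta_0}$ or $\sqrt{\eta_0L}$ as appropriate, rounded up and increased to $\lceil1/\alpha\rceil$ if necessary.

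For iv), observe that $W(u)=\frac12w^2(A_K')^2$ and $w^2(1-w)\le\frac4{27}$. So (20) gives
$$\tfrac12T''(u)_+W(u)\le T(u)\big[\tfrac4{27}L+C\epsilon L+C_\epsilon\big]. \tag{21}$$
With $m=\lceil m_*\rceil$ and $b=\lceil\sqrt L\,\rceil$, one has $b\to\infty$, $b/J\to0$, $\nu\sim m$ and $1/J=o(L/m)$. Lemma 3.3 then gives $mE\Delta^2\le W(u_0)+o(1)$. For $|u-u_0|\le\epsilon$, (10) and Lemma 3.2 give $W(u_0)\le W(u)+\sqrt\epsilon$ and $T(u)\le1+C\epsilon$. Substituting in (19), and using (21) and $T''\le CL$,
$$ET(U)-1\le\Big[\frac4{27}+C\sqrt\epsilon+o(1)\Big]\frac Lm$$
uniformly in $\Sigma$. Since $\epsilon$ is arbitrary, (5) shows that $\bar r(\delta_{m,b})\le(2+o(1))m_*$.

**The Lower Bound.** Every $\mathbb B$ contains a copy of $\ell_\infty^1$, so by (4) it suffices to consider $\ell_\infty^p$. For a valid $\delta$, let
$$\rho(\delta)=\lim_{t\to\infty}\ \sup_{(\mu,\Sigma):\,\eta\ge t}\frac{E_{\mu,\Sigma}N}{\eta}-1 .$$
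Let $\rho_p(m)$ be the infimum of $\rho(\delta)$ over valid procedures with initial size at most $m$. It is nonincreasing in $m$, and it is nondecreasing in $p$ by the argument for (4). Consider priors with mass $\eta_0/\eta$ at a point where $\eta$ is large and the remaining mass at $\Sigma=0$. Since $N\ge m$, they show that
$$\bar r(\delta)\ge m+\eta_0\rho_p(m) \tag{22}$$
whenever $\delta$ is valid and has initial size $m$. It will be proved that
$$\rho_p(m)\ge\Big[\frac4{27}+o(1)\Big]\frac Lm\qquad\text{as }p\to\infty\text{ and }L^2/m\to0, \tag{23}$$
and that
$$\rho_1(m)\ge\frac1{Cm}\qquad\text{for all }m. \tag{24}$$

*A one-parameter family.* Let $\Psi(x)=\log[2\Phi(e^{x/2})-1]$. With $t=e^{x/2}$,
$$\Psi'(x)=\frac{t\varphi(t)}{2\Phi(t)-1}\in\Big(\frac12e^{-t^2/2},\frac12\Big),\qquad-\frac{\Psi''(x)}{\Psi'(x)}=\frac{t^2-1}2+\Psi'(x)>0. \tag{25}$$
Take $\Sigma=s^2\operatorname{diag}(e^\theta,1,\dots,1)$, where $s$ is fixed but arbitrarily large. Then
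$$\log F(se^{x/2})=G_\theta(x):=\Psi(x-\theta)+(p-1)\Psi(x),$$
which is increasing and concave in $x$. Let $x_\theta$ solve $G_\theta(x)=\log u_0$. Then $\eta=s^2e^{x_\theta}/h^2$ and $0\le dx_\theta/d\theta\le1$. Put
$$D=G_\theta'(x_\theta),\qquad B_\theta(y)=G_\theta(x_\theta)+Dy-G_\theta(x_\theta+y).$$
The function $B_\theta$ is convex, with minimum value zero at $y=0$.

Let $d_0=\Psi'(\log c^2)<\frac12$. For large $p$, choose $x_*$ so that $(p-1)\Psi'(x_*)=d_0/2$. Then $e^{x_*}\sim2L$. Since $-\Psi(x)\sim2e^{-x}\Psi'(x)$ as $x\to\infty$, also $(p-1)\Psi(x_*)\to0$. So there is a $\theta_*$ with $x_{\theta_*}=x_*$, and $x_*-\theta_*\to\log c^2$.

Now use (25) and $L/\sqrt m\to0$. Uniformly when $x-x_*$ and $\theta-\theta_*$ are $O(m^{-1/2})$,
$$G_\theta'(x)\to\tfrac32d_0,\qquad\partial_\theta G_\theta(x)\to-d_0,\qquad-G_\theta''(x)\sim\tfrac12d_0L .$$
Write $\theta=\theta_*+\vartheta/\sqrt m$, where $|\vartheta|\le M$ and $M$ is fixed. It follows that
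$$D\to\tfrac32d_0<1,\qquad\sqrt m(x_\theta-x_*)\to\tfrac23\vartheta,\qquad\frac{m\,B_\theta(y/\sqrt m)}{LD}\to\frac{y^2}6, \tag{26}$$
uniformly in $\vartheta$ and bounded $y$.

*Elimination of the mean.* Let $\delta$ be valid, with initial size $m_1\le m$. For each $\theta$, give $\mu$ the distribution $N(0,\tau^2\mathrm{Id}-\Sigma/m_1)$, with $\tau$ large, and write $E_\theta$ for the resulting expectation. Then $\bar X_{m_1}$ has the distribution $N(0,\tau^2\mathrm{Id})$ for every $\theta$, and it is independent of the contrasts. Only the first coordinates of the contrasts carry information about $\theta$. Thus $N$ may be regarded as a randomized statistic of $m$ independent $N(0,e^\theta)$ variables.

Given all $N$ observations and the randomization, the coordinates of $\mu$ are independent and normal, with precisions $N/\Sigma_{jj}+O(\tau^{-2})$. The posterior probability of any cube of side $2h$ is therefore at most $F(h\sqrt N)+O(1/\tau)$, uniformly in $N$. Let $\chi=\log(N/\eta)$. If $\tau$ is large enough, then (1) implies
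$$E_\theta\exp\{D\chi-B_\theta(\chi)\}=\frac{E_\theta F(h\sqrt N)}{u_0}\ge1-m^{-2},\qquad|\vartheta|\le M .$$
By convexity, $e^{D\chi-B}\le De^\chi+(1-D)e^{-B/(1-D)}$. Hence
$$\frac{E_\theta N}\eta-1\ge\frac{1-D}D\,E_\theta\big[1-e^{-B_\theta(\chi)/(1-D)}\big]-\frac1{Dm^2}. \tag{27}$$

*Local estimation.* Define the statistic $\hat\vartheta=\frac32\sqrt m\,[\log(h^2N/s^2)-x_*]$. By (26), $\sqrt m\chi=\frac23(\hat\vartheta-\vartheta)+o(1)$. Since $B_\theta$ is monotone on each side of zero and $L/m\to0$, (26) and (27) give
$$\frac{E_\theta N}\eta-1\ge\frac{2L}{27m}\Big[E_\theta\min\{(\hat\vartheta-\vartheta)^2,M^2\}-o(1)\Big], \tag{28}$$
where the remainder is uniform in $\delta$, $s$ and $|\vartheta|\le M$.

The family $N(0,e^\theta)$ has Fisher information $\frac12$, and rescaling reduces $\theta_*$ to zero. For this family the local asymptotic minimax theorem ([8]; [14], Section 8.7) states that
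$$\lim_{M\to\infty}\liminf_{m\to\infty}\ \inf_{\hat\vartheta}\sup_{|\vartheta|\le M}E_\theta\min\{(\hat\vartheta-\vartheta)^2,M^2\}\ge2 ,$$
where randomized estimators are allowed. Now $E_\theta N$ is an average of $E_{\mu,\Sigma}N$ over $\mu$, and $\eta\to\infty$ as $s\to\infty$. So (28) establishes (23).

For $p=1$, repeat the argument with $\theta_*=0$ and $x_*=\log c^2$. Then $D=d_0$, $x_\theta=x_*+\theta$, and $B_\theta(y)\sim\frac12|\Psi''(x_*)|y^2$ as $y\to0$. This gives (24) for large $m$, and monotonicity gives it for all $m$.

*Conclusion.* By (23), there are constants $L_0\ge1$ and $\kappa>0$, depending only on $\alpha$, such that $\rho_p(m)\ge L/(10m)$ whenever $L_0\le L\le\kappa\sqrt m$. For arbitrary $p$ and $m$, let $\lambda=\min\{L,\kappa\sqrt m\}$. If $\lambda\ge2L_0$, apply this bound to a $p'\le p$ with $\lambda/2\le\log(2p')\le\lambda$. If $\lambda<2L_0$, apply (24). In either case $\rho_p(m)\ge\lambda/(Cm)$, and (22) gives
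$$\bar r(\delta)\ge m+\frac{\eta_0}C\min\Big\{\frac Lm,\frac1{\sqrt m}\Big\}\ge\frac1C\min\{\sqrt{\eta_0L},\,\eta_0^{2/3}\}.$$
This completes i)–iii).

Under the conditions of iv), $L^2/m_*\to0$. So (23) applies uniformly to $m'=\max\{m,\lceil m_*/3\rceil\}$, and (22) gives
$$\bar r(\delta)\ge m+\eta_0\rho_p(m')\ge m+(1+o(1))\frac{m_*^2}{m'} .$$
If $m<m_*/3$, then the right side is at least $(3+o(1))m_*$. Otherwise it is $m_*[m/m_*+m_*/m+o(1)]$. Thus $\bar r(\delta)\ge(2+o(1))m_*$, and equality requires $m/m_*\to1$. ◇

## 5. Acknowledgements

Several devices are borrowed. The restricted minimax formulation, and the use of priors spread between very small and very large variances, are from [10] and [18]. Converting a coverage constraint into a loss, as in (27), follows [17], and the diffuse prior for the mean is in the spirit of [13]. The threshold in (3) and the exchangeability argument of Lemma 3.1 are those of hierarchical conformal prediction [11]; for $b=1$ they reduce to Wilks' tolerance limit [16]. Up to normalization, $H_K$ is the matrix of the convex influences of [6]. The prism argument for (15) is Nazarov's. It is used in [7], Proposition 69, to bound $A_P'$ by a multiple of $L$ when $P$ contains the origin. Lemma 3.6 is an energy increment argument of the kind familiar from Szemerédi's regularity lemma.

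## References

1. Aoshima, M., Y. Takada and M. S. Srivastava (2002). A two-stage procedure for estimating a linear function of $k$ multinormal mean vectors when covariance matrices are unknown. *J. Statist. Plann. Inference*, **100**, 109–119.
2. Aoshima, M. and K. Yata (2011). Two-stage procedures for high-dimensional data. *Sequential Anal.*, **30**, 356–399.
3. Arlot, S., G. Blanchard and E. Roquain (2010). Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *Ann. Statist.*, **38**, 51–82.
4. Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.
5. Brascamp, H. J. and E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, **22**, 366–389.
6. De, A., S. Nadimpalli and R. A. Servedio (2021). Convex influences. arXiv:2109.03107.
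7. De, A., S. Nadimpalli and R. A. Servedio (2023). Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575.
8. Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp.*, **1**, 175–194.
9. Healy, W. C. (1956). Two-sample procedures in simultaneous estimation. *Ann. Math. Statist.*, **27**, 687–702.
10. Lee, J. S. and M. Woodroofe (2006). A restricted minimax determination of the initial sample size in Stein's and related two-stage procedures. In *Random Walk, Sequential Analysis and Related Topics*. World Scientific.
11. Lee, Y., R. F. Barber and R. Willett (2023). Distribution-free inference with hierarchical data. arXiv:2306.06342.
12. Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.*, **16**, 243–258.
13. Stein, C. and A. Wald (1947). Sequential confidence intervals for the mean of a normal distribution with known variance. *Ann. Math. Statist.*, **18**, 427–433.
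14. Van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
15. Wakaki, H. (2004). Alternative two stage procedure for confidence region of mean vector. *RIMS Kôkyûroku*, **1380** (in Japanese).
16. Wilks, S. S. (1941). Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.*, **12**, 91–96.
17. Woodroofe, M. (1986). Asymptotic optimality in sequential interval estimation. *Adv. Appl. Math.*, **7**, 70–79.
18. Woodroofe, M. (2004). An asymptotic minimax determination of the initial sample size in a two-stage procedure. *IMS Lecture Notes – Monograph Series*, **45**, 228–236.
19. Yamin, J. C. (2026). When and how to pilot: Design rules for two-wave experiments. arXiv:2607.16982.
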